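# Sharp ramping thresholds for reduced formulations of look-ahead security-constrained DC optimal power flow

Claude

*Autonomous unpublished manuscript*

**Keywords:** OR in energy; Optimal power flow; Look-ahead; $N-k$ contingency criterion; Resource augmentation

## Abstract

We consider look-ahead security-constrained optimal power flow (LASCOPF) with up to $k$ generator outages over $T$ intervals. The comprehensive formulation has a separate dispatch for every choice of outage times, whereas the reduced formulation keeps one per outage set and interval. We ask how many are needed to secure every base-case dispatch that the comprehensive formulation accepts, if generators may ramp $\alpha$ times faster after an outage. Under DC power flow with post-contingency line limits relaxed, one suffices for every $k$ when $\alpha\ge2$, and no number independent of $T$ suffices when $\alpha<2$. For $k=1$, the worst-case number in this model is $\Theta(T)$ at $\alpha=1$ and $\Theta(\log T)$ for fixed $1<\alpha<2$. With line limits enforced and any fixed $k$, it is $(T-1)^k$ at $\alpha=1$, $\Theta(\log^kT)$ for fixed $1<\alpha<3$, and one for $\alpha\ge3$. The logarithmic upper bound holds for arbitrary convex static constraints and uses a grouping of scenarios that does not depend on the system data.

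## 1. Introduction

Real-time dispatch must respect ramping limits, which couple successive intervals (Han, Gooi, & Kirschen, 2001), and must leave the system able to survive outages (Stott, Alsac, & Monticelli, 1987). LASCOPF combines the two requirements (Chakrabarti & Baldick, 2020). Since an outage may occur in any interval and affects all later ones, a complete model has up to $(T-1)^k$ dispatches for a single outage set in a single interval.

The closest earlier work is that of Varawala, Hesamzadeh, Dán, and Baldick (2022) and Varawala, Dán, Hesamzadeh, and Baldick (2023). They reduce the model by making the post-contingency dispatch independent of the times and the order of the outages. The equivalence theorems of the 2023 article assume a solution in which all healthy generators are redispatched in the same direction, and the remaining cases are described as borderline. These theorems give no bound on what the reduction loses when the assumption fails.

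We ask how much a post-contingency dispatch must remember about the outages, and how much ramping capability it takes to forget. We know of no earlier treatment of this question.

Several of our tools have precedents. Multipliers on post-contingency ramping limits appear in Chen, Fan, Pinar, and Watson (2014), and trading speed for information is familiar from scheduling (Kalyanasundaram & Pruhs, 2000). Counting distinct recourse decisions is the viewpoint of finite adaptability (Bertsimas & Caramanis, 2010). Street, Oliveira, and Arroyo (2011) write $N-k$ reserve constraints without enumerating outage sets. Our grouping of scenarios borrows age-dependent rounding from data streams (Datar, Gionis, Indyk, & Motwani, 2002) and averaging over random partitions from Lipschitz extension (Lee & Naor, 2005).

The table gives the worst-case number of dispatches per outage set and interval under DC power flow, for fixed $k$ and $\alpha$.

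| Post-contingency line limits | $\alpha=1$ | $1<\alpha<2$ | $2\le\alpha<3$ | $\alpha\ge3$ |
|---|---|---|---|---|
| Relaxed, $k=1$ | $\Theta(T)$ | $\Theta(\log T)$ | $1$ | $1$ |
| Relaxed, $k\ge2$ | $\Omega(T)$, $O(T^k)$ | $\Omega(\log T)$, $O(\log^kT)$ | $1$ | $1$ |
| Enforced, $k\ge1$ | $(T-1)^k$ | $\Theta(\log^kT)$ | $\Theta(\log^kT)$ | $1$ |

In Section 2, we define the memory of a contingency plan and propose a formulation with polylogarithmic memory. In Section 3, we treat the DC model of Varawala et al. (2023), in which line limits are relaxed after an outage. We prove that the factor 2 suffices with no assumption on the direction of redispatch, and that three generators make it sharp. In Section 4, we show that enforcing line limits moves the threshold to 3. Section 5 concludes.

## 2. LASCOPF under $N-k$ contingency criterion

### 2.1. Comprehensive formulation

Let $T\ge2$. Each generator $g\in\mathcal G$ has output limits $0\le\underline P_g\le\overline P_g$ and ramping limit $R_g>0$. The generators in $\mathcal C\subseteq\mathcal G$ may fail. An *outage set* is a set $S\subseteq\mathcal C$ with $|S|\le k$.

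Let $F_t^S\subseteq\mathbb R^{\mathcal G\setminus S}$ be the set of active power vectors that meet the static constraints in interval $t$ when the generators in $S$ are out. Write

$$\|v\|_S=\max_{g\notin S}|v_g|/R_g .$$

Given $x_0$, a *base-case dispatch* is a sequence $x_t\in F_t^\emptyset$, $1\le t\le T$, with $\|x_t-x_{t-1}\|_\emptyset\le1$.

A *scenario* of interval $t$ with outage set $S$ is a map $u:S\to\{1,\dots,t-1\}$ giving the interval in which each generator fails. Its *ancestor* in interval $s\le t$ is its restriction to $\{c:u(c)<s\}$. We write $u^-$ for its ancestor in interval $t-1$.

For $\alpha\ge1$, an *$\alpha$-plan* for $x$ assigns a dispatch $y_t^u\in F_t^S$ to every scenario, such that $y_t^\emptyset=x_t$ and

$$\|y_t^u-y_{t-1}^{u^-}\|_S\le\alpha\qquad\text{whenever }S\neq\emptyset. \tag{1}$$

We call $x$ *secure* if it has a 1-plan. This is feasibility in the comprehensive formulation LASCOPF$_k$ of Varawala et al. (2023). Summing (1) along two branches gives the following.

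**Observation 1.** *Let $z$ be a 1-plan. If two scenarios $u,u'$ of interval $t$ with outage set $S$ have the same ancestor in interval $s$, then $\|z_t^u-z_t^{u'}\|_S\le2(t-s)$.*

### 2.2. Reduced formulations and memory

The *memory* of a plan is the largest number of distinct dispatches that it uses for one outage set in one interval.

Plans of memory one are the solutions of the reduced formulation LASCOPF-ru$_k$ (LASCOPF-r$_1$ when $k=1$), with post-contingency ramping limits multiplied by $\alpha$. A lower bound on memory applies to every reduction obtained by equating dispatches, even if the grouping is tailored to the instance.

For a class of systems, let $\mu_k(\alpha,T)$ be the least $m$ such that every secure base-case dispatch of every system in the class has an $\alpha$-plan of memory at most $m$. Counting scenarios gives $\mu_k(\alpha,T)\le(T-1)^k$.

**Observation 2.** *For arbitrary sets $F_t^S$, including those of AC power flow, every secure base-case dispatch has a 3-plan of memory one.*

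**Proof.** Take a 1-plan, and let $y_t^S$ be its dispatch when all of $S$ fails in interval $t-1$. Then $\|y_t^S-x_{t-1}\|_S\le1$. For $\emptyset\ne S'\subseteq S$ and $t\ge3$, consecutive terms of $y_t^S,\ x_{t-1},\ x_{t-2},\ y_{t-1}^{S'}$ differ by at most 1 in $\|\cdot\|_S$. □

### 2.3. Logarithmic formulation: LASCOPF-log$_k$

We now record older outage times more coarsely. Fix an integer $b\ge2$. For an outage time $v$ and $j\ge0$, put

$$r_j(v)=b^j\lceil v/b^j\rceil .$$

Then $r_j(v)$ is nondecreasing in $j$ and $v\le r_j(v)<v+b^j$. Moreover, $r_j(v)$ determines $r_{j'}(v)$ for all $j'\ge j$.

For $t>v$ and $\rho\in[1,b]$, say that level $j\ge1$ is *reached* if

$$t-r_j(v)>\rho\, b^j. \tag{2}$$

The reached levels form an initial segment, which grows with $t$ and shrinks with $\rho$. Let $J_t^\rho(v)$ be the highest reached level, or 0 if there is none.

The *label* of $v$ in interval $t$ is the pair $(j,r_j(v))$ with $j=J_t^b(v)$. The formulation LASCOPF-log$_k$ equates the dispatches of two scenarios of interval $t$ if they have the same outage set and each failed generator has the same label in both.

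**Theorem 1.** *Suppose that $F_t^S$ is convex for every $t$ and every $S\ne\emptyset$. Let*

$$\alpha\ge1+\frac{2k}{\ln((b+1)/2)}.$$

*Then every secure base-case dispatch has an $\alpha$-plan satisfying the equalities of* LASCOPF-log$_k$. *Its memory is at most $\big(b(b+1)\lceil\log_bT\rceil\big)^k$.*

**Proof.** We first count the labels $(j,r)$ of interval $t$. If $j\ge1$, then (2) gives $b^{j+1}<T$, so $j$ takes at most $\lceil\log_bT\rceil$ values. Level $j+1$ is not reached for $\rho=b$, so $0<t-r<b^{j+2}+b^{j+1}$. As a multiple of $b^j$, the number $r$ therefore takes at most $b(b+1)$ values. This gives the bound on memory.

Let $L=\ln((b+1)/2)$, and draw $\rho\in[1,b)$ with density $1/((1+\rho)L)$. Put $\varphi_t(v)=r_J(v)$, where $J=J_t^\rho(v)$. Given a 1-plan $z$, define

$$y_t^u=\mathbb E\big[z_t^{\varphi_t\circ u}\big].$$

By (2), we have $v\le\varphi_t(v)<t$, and $\varphi_t(v)=t-1$ if and only if $v=t-1$. Hence $\varphi_t\circ u$ is a scenario of interval $t$ with the same outage set $S$ as $u$, and its ancestor in interval $t-1$ is $\varphi_t\circ u^-$.

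Convexity gives $y_t^u\in F_t^S$. Since $J_t^\rho(v)\ge J_t^b(v)$, the label of $v$ determines $\varphi_t(v)$ for every $\rho$. Thus $y$ satisfies the required equalities.

It remains to verify (1). For $c$ in the outage set of $u^-$, let $E_c$ be the event that $\varphi_t(u(c))\ne\varphi_{t-1}(u(c))$. If none of these events occurs, then $\varphi_t\circ u^-=\varphi_{t-1}\circ u^-$. Otherwise, these two scenarios have the same ancestor in interval $\min\{u(c):E_c\text{ occurs}\}$. Observation 1 yields

$$\|y_t^u-y_{t-1}^{u^-}\|_S\le1+2\sum_c\big(t-1-u(c)\big)\Pr(E_c). \tag{3}$$

Fix $c$, and put $v=u(c)$ and $m_j=t-1-r_j(v)$. The event $E_c$ requires some level $j$ to be reached in interval $t$ but not in interval $t-1$, that is,

$$m_j\le\rho\, b^j<m_j+1 .$$

Since $m_j$ is an integer, this forces $b^j\le m_j<b^{j+1}$. At most one $j$ has this property, because $m_j$ is nonincreasing in $j$.

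For that $j$, the variable $\rho$ is confined to an interval of length $b^{-j}$, on which

$$t-1-v\le m_j+b^j\le(1+\rho)b^j .$$

Integrating against the density gives $(t-1-v)\Pr(E_c)\le1/L$. The right-hand side of (3) is therefore at most $1+2k/L$. □

A label in one interval determines the corresponding label in the next. Hence, for a fixed system and fixed $k$ and $\alpha>1$, LASCOPF-log$_k$ has $O(T\log^kT)$ dispatches and ramping constraints, against $O(T^{k+1})$ in LASCOPF$_k$.

## 3. LASCOPF with DC power flow and relaxed line limits

Let $D_t$ be the total demand in interval $t$. As in Section 4 of Varawala et al. (2023), the base case obeys power balance, generation limits and line limits, while for $S\ne\emptyset$,

$$F_t^S=\Big\{y:\ \underline P_g\le y_g\le\overline P_g\ \ (g\notin S),\quad \sum_{g\notin S}y_g=D_t\Big\}.$$

We write $\mu_k^{\rm R}$ for the memory function of this class.

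### 3.1. Doubled ramping limits suffice

If $x$ is secure, then every nonempty outage set $S$ satisfies

$$\sum_{g\notin S}\min\{\overline P_g,\ x_{g,t-1}+R_g\}\ge D_t\qquad(2\le t\le T), \tag{4a}$$

$$\sum_{g\notin S}\min\{\overline P_g-\underline P_g,\ R_g\}\ge D_{t-1}-D_t\qquad(3\le t\le T). \tag{4b}$$

To see this, let all of $S$ fail in interval $t-1$ for (4a), and in interval 1 for (4b). These two conditions are all that we need.

**Theorem 2.** *With line limits relaxed, every base-case dispatch satisfying (4) has a 2-plan of memory one. The step from the base case to a post-contingency dispatch respects the original ramping limits. In particular, $\mu_k^{\rm R}(\alpha,T)=1$ for all $k$, all $T$ and all $\alpha\ge2$.*

**Proof.** Measure the output of generator $g$ from $\underline P_g$, in units of $R_g$. Its range becomes $[0,\tau_g]$, where $\tau_g=(\overline P_g-\underline P_g)/R_g$, and its ramping limit becomes 1. All vector operations below are componentwise. Put

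$$\Sigma_S(y)=\sum_{g\notin S}(\underline P_g+R_gy_g).$$

For $y\ge0$, this quantity is nonincreasing in $S$. In particular, $\Sigma_S(x_t)\le D_t$.

*Step 1: an upper dispatch.* For $t\ge2$ and $\lambda\ge0$, let

$$W_t(\lambda)=\max\big\{x_t,\ \min\{\lambda,\ \tau,\ x_{t-1}+1\}\big\}.$$

Since $W_t(0)=x_t$, condition (4a) and continuity give a least $\lambda_t^S\ge0$ with $\Sigma_S(W_t(\lambda_t^S))=D_t$. This level is nondecreasing in $S$. Writing $w_t^S=W_t(\lambda_t^S)$, we obtain

$$x_t\le w_t^{S'}\le w_t^S\le\min\{\tau,\ x_{t-1}+1\}\qquad(\emptyset\ne S'\subseteq S). \tag{5}$$

*Step 2: a lower dispatch.* Put $v_2^S=x_2$, and $v_t^S=(w_{t-1}^S-1)^+$ for $t\ge3$. For $t\ge3$, (5) gives $x_{t-1}-1\le v_t^S\le x_{t-2}$. Hence, for every $t\ge2$,

$$0\le v_t^S\le\tau,\qquad |v_t^S-x_{t-1}|\le1. \tag{6}$$

We claim that $\Sigma_S(v_t^S)\le D_t$. This is clear for $t=2$, so let $t\ge3$.

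- If $\lambda_{t-1}^S\le1$, then $v_t^S\le(x_{t-1}-1)^+\le x_t$, and the claim follows.
- If $\lambda_{t-1}^S>1$, then $w_{t-1}^S\ge\min\{1,\tau\}$, so $v_t^S=w_{t-1}^S-\min\{1,\tau\}$. Therefore $\Sigma_S(v_t^S)=D_{t-1}-\sum_{g\notin S}R_g\min\{1,\tau_g\}$, which is at most $D_t$ by (4b).

*Step 3: the plan.* Let

$$\ell_t^S=\tfrac12\big(x_t+v_t^S\big),\qquad h_t^S=\max\{\ell_t^S,\ w_t^S\}.$$

Both vectors lie in $[0,\tau]$, and $\Sigma_S(\ell_t^S)\le D_t\le\Sigma_S(h_t^S)$. Choose $y_t^S$ on the segment between them with $\Sigma_S(y_t^S)=D_t$. Its components outside $S$ form a point of $F_t^S$.

By (5), (6) and $|x_t-x_{t-1}|\le1$,

$$\max\{x_t,\ x_{t-1}\}-1\le\ell_t^S\le y_t^S\le x_{t-1}+1,\qquad \ell_t^S\le x_t+1. \tag{7}$$

In particular, the step from $x_{t-1}$ to $y_t^S$ has size at most 1.

*Step 4: later steps.* Let $t\ge3$ and $\emptyset\ne S'\subseteq S$. For upward ramping, (7) gives

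$$y_t^S-y_{t-1}^{S'}\le(x_{t-1}+1)-(x_{t-1}-1)=2 .$$

For downward ramping, (5) gives $y_{t-1}^{S'}\le\max\{\ell_{t-1}^{S'},\ w_{t-1}^S\}$. By (7), the first term satisfies

$$\ell_{t-1}^{S'}\le x_{t-1}+1\le\ell_t^S+2 .$$

The second term satisfies both $w_{t-1}^S\le x_{t-2}+1\le x_t+3$ and $w_{t-1}^S\le v_t^S+1$. Averaging these gives $w_{t-1}^S\le\ell_t^S+2$. Hence $y_{t-1}^{S'}-y_t^S\le2$. □

Condition (4b) involves only the data. Condition (4a) is a conventional reserve constraint. By the dualisation of Street et al. (2011), it holds if and only if there are $a_{g,t}\le\min\{\overline P_g,\,x_{g,t-1}+R_g\}$ and $\nu_t\ge0$ with

$$\sum_{g\in\mathcal G}a_{g,t}-k\nu_t-\sum_{c\in\mathcal C}(a_{c,t}-\nu_t)^+\ge D_t .$$

This takes $O(|\mathcal G|T)$ linear constraints, whatever the value of $k$.

For any objective depending only on the base case, let $V_{\rm res}$, $V$ and $V_{\rm ru}(\alpha)$ be the optimal values under (4), under security, and under $\alpha$-plans of memory one. An infeasible problem has value $+\infty$. Theorem 2 gives

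$$V_{\rm ru}(2)\le V_{\rm res}\le V\le V_{\rm ru}(1).$$

Thus a single factor 2 covers the whole gap between the reserve model and the most restrictive reduced formulation.

### 3.2. No smaller factor suffices

**Theorem 3.** *With line limits relaxed, for every $k\ge1$ and $T\ge2$ there is a one-bus, three-generator system with linear costs and a unique optimal secure dispatch $x$ such that:*

1. *every 1-plan for $x$ has memory at least $\lfloor T/2\rfloor$;*
2. *for $1\le\alpha<2$, every $\alpha$-plan for $x$ has memory at least $\lceil\log_KT\rceil$, where $K=\lceil4/(2-\alpha)\rceil$;*
3. *if $T$ is even, an $\alpha$-plan of memory one for $x$ requires $\alpha\ge2-2/T$.*

**Proof.** Generators 1 and 2 have range $[0,2T]$ and ramping limit 1. Generator 3 has range $[0,2]$ and ramping limit 2. The marginal costs are $2$, $0$ and $1$, and $\mathcal C=\{3\}$. Let $\sigma_t=1$ for even $t$ and $\sigma_t=0$ for odd $t$, and put

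$$D_t=2T+2\sigma_t,\qquad x_t=(T-t,\ T+t,\ 2\sigma_t)\qquad(0\le t\le T).$$

A base-case dispatch $p$ starting from $x_0$ costs $D_t+p_{1,t}-p_{2,t}\ge D_t-2t$ in interval $t$. Equality holds only at $x_t$, so $x$ is the unique cheapest base-case dispatch.

It is also secure. After an outage in interval $u$, the survivors can produce $(T-u+\sigma_t,\ T+u+\sigma_t)$.

Now take any $\alpha$-plan. After an outage in interval $u$, write the outputs of the survivors as $(T+\sigma_t-q_t^u,\ T+\sigma_t+q_t^u)$. The ramping constraints become

$$|q_{u+1}^u-u|\le\alpha-\sigma_{u+1},\qquad |q_t^u-q_{t-1}^u|\le\alpha-1\quad(t\ge u+2).$$

With $a=T-u$, it follows that

$$|q_T^u-u|\le(\alpha-1)a+1-\sigma_{u+1}. \tag{8}$$

If $\alpha=1$, then $q_T^u=u$ for every odd $u$, which proves part 1.

In general, (8) places $T-q_T^u$ in the interval $[(2-\alpha)a-1,\ \alpha a+1]$. These intervals are disjoint for the powers $a=K^j<T$, since

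$$(2-\alpha)Ka-1\ge4a-1>\alpha a+1 .$$

There are $\lceil\log_KT\rceil$ such powers, which proves part 2.

Finally, memory one requires $q_T^1=q_T^{T-1}$. For even $T$, adding (8) for $u=1$ and $u=T-1$ gives $T-2\le(\alpha-1)T$. This proves part 3. □

The example is an ordinary economic handover. A cheap unit replaces an expensive one while a third follows the load fluctuations. Once the third unit fails, the other two spend all their ramping capability on the fluctuations, and the handover stops. To forget when it stopped, they must do both jobs at once.

One survivor ends above its base-case output and the other below, so the example lies outside the hypothesis of Varawala et al. (2023). The loss nevertheless persists under perturbation, already for $T=4$ and $\alpha=1$.

**Observation 3.** *Let $T$ be even and $1\le\alpha<2-2/T$. For the system above, $V<V_{\rm ru}(\alpha)$ on a nonempty open set of demands, costs, capacities and ramping limits.*

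**Proof.** Let $V^*$ be the cost of $x$. By Theorem 3 and compactness, $V_{\rm ru}(\alpha)>V^*+\delta$ for some $\delta>0$. Compactness also makes $V_{\rm ru}(\alpha)$ lower semicontinuous in the data, so this inequality persists in a neighbourhood.

Within that neighbourhood, raise all capacities and ramping limits slightly. For all data sufficiently close to the new values, $x$ and its 1-plan remain feasible when generator 2 absorbs the change in demand. The resulting cost is below $V^*+\delta$. □

Theorems 1 to 3 establish the first two rows of the table.

## 4. LASCOPF with DC power flow and enforced line limits

We now require the DC flows to respect the same line limits in every state. We write $\mu_k^{\rm E}$ for the memory function of this class. The lower bounds use the following lemma, proved in Appendix A.

**Lemma 1.** *Let a polytope $Q_t^S\subset\mathbb R^m_{\ge0}$ be given for every $1\le t\le T$ and every $S\subseteq\{1,\dots,k\}$. There is a connected DC network with positive susceptances whose generators are:*

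- *$m$ units with ramping limit 1;*
- *$k$ fixed-output units, which form $\mathcal C$;*
- *one balancing unit whose limits impose no restriction.*

*In interval $t$ with outage set $S$, the feasible output vectors of the first $m$ units are exactly the points of $Q_t^S$.*

A *gadget* is a sequence of polytopes $Q_2,\dots,Q_T\subset\mathbb R^n$. For $1\le u<T$, an *$\alpha$-path from $u$* is a sequence with $y_u=u\mathbf 1$ and

$$y_t\in Q_t,\qquad\|y_t-y_{t-1}\|_\infty\le\alpha\qquad(u<t\le T).$$

A set $U\subseteq\{1,\dots,T-1\}$ is *$\alpha$-separated* if $\alpha$-paths from different members of $U$ never have the same endpoint $y_T$.

**Lemma 2.** *If a gadget has a 1-path from every $u$ and has an $\alpha$-separated set $U$, then $\mu_k^{\rm E}(\alpha,T)\ge|U|^k$.*

**Proof.** Let $Q_t^S\subset\mathbb R^{nk}$ be the product whose $j$th factor is $Q_t$ if $j\in S$, and $\{t\mathbf 1\}$ otherwise. Apply Lemma 1 after a common translation that makes all outputs nonnegative.

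The base case in which every factor equals $t\mathbf 1$ is secure, because factor $j$ can follow a 1-path from the outage time of unit $j$.

In any $\alpha$-plan, consider a scenario $u\in U^k$. Factor $j$ equals $t\mathbf 1$ up to interval $u(j)$ and then follows an $\alpha$-path from $u(j)$. These $|U|^k$ scenarios therefore have distinct dispatches in interval $T$. □

**Theorem 4.** *With line limits enforced, the following hold for all $k\ge1$ and $T\ge2$.*

1. *If $\alpha\ge3$, then $\mu_k^{\rm E}(\alpha,T)=1$.*
2. *If $1<\alpha<3$, then*
$$\lceil\log_KT\rceil^k\le\mu_k^{\rm E}(\alpha,T)\le\big(b(b+1)\lceil\log_bT\rceil\big)^k,$$
*where $K=\lfloor12/(3-\alpha)\rfloor+1$ and $b=\lceil2e^{2k/(\alpha-1)}\rceil$.*
3. *If $1\le\alpha\le1+1/(2+\ln T)$, then $\mu_k^{\rm E}(\alpha,T)=(T-1)^k$.*

**Proof.** The upper bounds follow from Observation 2, Theorem 1 and the number of scenarios, respectively. For the lower bounds we give two gadgets and apply Lemma 2.

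*Part 2.* Let $n=\lceil4/(3-\alpha)\rceil$ and $\beta=3-\alpha-2/n$. Then $\beta\ge(3-\alpha)/2$, so $\beta K>6$. Define

$$\eta_{i,t}=2\lfloor(t+i)/n\rfloor\quad(0\le i<n),\qquad Q_t=\{q\mathbf 1+\eta_t:\ |q|\le3T\}.$$

At each step exactly one coordinate of $\eta$ changes, and it rises by 2. Every coordinate of $\eta_t$ equals $2\lfloor t/n\rfloor$ or $2\lfloor t/n\rfloor+2$. Hence a 1-path from $u$ is obtained by taking $q_{u+1}=u-1-2\lfloor(u+1)/n\rfloor$ and lowering $q$ by 1 at every later step.

On any $\alpha$-path from $u$, consider the lag

$$\Lambda_t=t-\frac1n\sum_iy_{i,t},$$

which starts at $\Lambda_u=0$. Every step changes it by an amount in $[1-\alpha,\ 1+\alpha]$.

For $t\ge u+2$, the coordinate in which $\eta$ rises forces $q_t-q_{t-1}\le\alpha-2$. The lag then grows by at least $1-(\alpha-2)-2/n=\beta$. With $a=T-u$, we obtain

$$\beta a-2\le1-\alpha+\beta(a-1)\le\Lambda_T\le4a .$$

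Since $\beta Ka-2>4a$ for $a\ge1$, these ranges are disjoint for the powers $a=K^j<T$. The corresponding $\lceil\log_KT\rceil$ outage times are $\alpha$-separated.

*Part 3.* Put $\varepsilon=\alpha-1$. Take one coordinate for each pair $(v,s)$ with $1\le v<s\le T$, and one further coordinate $*$. For a probability vector $\lambda$ on $\{1,\dots,t-1\}$, extended by zero, define the point $\pi_t(\lambda)$ by

$$\pi_t(\lambda)_{(v,s)}=t-2\big(\min\{t,s\}-v\big)\lambda(v),\qquad \pi_t(\lambda)_*=t-2\sum_v(t-v)\lambda(v).$$

Let $Q_t$ be the set of these points. The coordinates $(v,T)$ show that $\pi_t$ is injective. Keeping all the mass at $u$ gives a 1-path from $u$.

Let $y_t=\pi_t(\lambda_t)$ be any $\alpha$-path from $u$. In the first step, coordinate $*$ gives

$$2+\varepsilon\ge2\sum_v(u+1-v)\lambda_{u+1}(v)\ge2\big(2-\lambda_{u+1}(u)\big),$$

so $\lambda_{u+1}(u)\ge1-\varepsilon/2$. For $u<s<T$, coordinate $(u,s)$ in the step from $s$ to $s+1$ gives

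$$1+2(s-u)\big(\lambda_s(u)-\lambda_{s+1}(u)\big)\le1+\varepsilon .$$

Summing over $s$ and using $\varepsilon(2+\ln T)\le1$, we find

$$\lambda_T(u)\ge1-\frac\varepsilon2\Big(1+\sum_{j=1}^{T-u-1}\frac1j\Big)>\frac12 .$$

A probability vector has at most one entry above $1/2$. Hence all $T-1$ outage times are $\alpha$-separated. □

Part 3 also explains the large constant in Theorem 1. Taking $T=\lfloor e^{1/(\alpha-1)-2}\rfloor$ shows that, in any bound $c(\alpha)\log^kT$ valid for all $T$, the constant $c(\alpha)$ must grow exponentially in $1/(\alpha-1)$ as $\alpha\downarrow1$.

## 5. Conclusion

We measured what is lost when a post-contingency dispatch forgets the times and the order of generator outages. Under DC power flow, the worst-case price over all systems and horizons is exactly a factor 2 in post-contingency ramping when line limits are relaxed, and exactly 3 when they are enforced. Keeping any bounded number of dispatches per outage set and interval does not lower these factors. Polylogarithmic memory lowers them to any fixed $\alpha>1$.

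These are worst-case results. The lower-bound systems contain generators whose range grows with $T$, and the bounds concern reductions that equate dispatches rather than arbitrary extended formulations. One gap remains: for relaxed line limits, $k\ge2$ and $\alpha<2$, we have shown that memory is unbounded but have not determined its order. For AC power flow we have proved only the upper bound of Observation 2.

## Appendix A. Proof of Lemma 1

Give the $m$ units output ranges that contain all the polytopes, and let $p$ be their output vector. Unit $j\in\mathcal C$ produces $f_j=1$ when healthy and $f_j=0$ after failing. Let $L$ exceed the total capacity of these $m+k$ units.

Introduce a constant load $L$ and loads $\delta_1,\dots,\delta_T$, where $\delta_t$ equals 1 in interval $t$ and 0 otherwise. A balancing unit with range $[0,L+1]$ and ramping limit $L+1$ can then always restore power balance.

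Place every generator and every load at its own bus, and number these buses $1,\dots,n$. Add a bus 0 with no injection. The net injections satisfy $q_0=0$ and $\sum_iq_i=0$.

Replace each inequality $d^\top p\le e$ describing $Q_t^S$ by

$$d^\top p\le e+M\Big(1-\delta_t+\sum_{j\in S}f_j+\sum_{j\notin S}(1-f_j)\Big).$$

For large $M$, this is the original inequality in interval $t$ with outage set $S$, and it is redundant in every other state.

Write it as $\psi(q)\le0$ with $\psi$ affine. Since the injections are bounded, it is equivalent to $|\psi(q)+M'|\le M'$ for large $M'$. One injection is the nonzero constant $-L$, so $\psi+M'$ can be written as a linear form. It remains to impose finitely many constraints $|a^\top q|\le M'$ by line limits.

For each such constraint, add a bus with no injection. Join it to bus 0 with susceptance $w_0=\gamma$, and to each bus $i\ge1$ with susceptance $w_i=\gamma(A+a_i)$, where $A>\max_i|a_i|$. Let $W=\sum_{i=0}^nw_i$.

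Join every two distinct buses $i,j\in\{0,\dots,n\}$ by a line of susceptance

$$1-\sum_{\text{added buses}}\frac{w_iw_j}{W}.$$

This is positive when $\gamma>0$ is small. The choice makes the Kron reduction of the network (Dörfler & Bullo, 2013) a complete graph with unit susceptances, as we now check.

Set $\theta_i=q_i/(n+1)$ for $0\le i\le n$, and set $\theta=\sum_iw_i\theta_i/W$ at each added bus. Every added bus is then balanced. The flow from bus $i$ to an added bus is

$$w_i(\theta_i-\theta)=\sum_j\frac{w_iw_j}{W}(\theta_i-\theta_j).$$

The total flow leaving bus $i$ is therefore $\sum_j(\theta_i-\theta_j)=q_i$, so these are the DC phase angles.

Since $\theta_0=0$ and $\sum_iq_i=0$, the flow from the added bus to bus 0 is

$$w_0\theta=\frac{\gamma^2}{(n+1)W}\,a^\top q .$$

Give this line the limit $\gamma^2M'/((n+1)W)$, and give all other lines limits large enough to be redundant. □
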